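# Rough weak KAM forms for holonomic measures on analytic tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ríos-Zertuche obtained an analogue of the weak KAM theorem for $n$-dimensional holonomic measures, and left open the regularity of the limiting $n$-form. We require this form to be a subsolution, as in the classical theorem. For $n=1$ and Tonelli Lagrangians it can be taken Lipschitz. We show that for $n=2$ it need not be better than bounded and measurable.

For a fixed linear foliation of $\mathbb T^6$ and any measurable function $(0,1)\to[-1,1]$, we construct a real-analytic, uniformly convex Lagrangian for which the foliation minimizes the action in its homology class, the weak KAM form is unique, and one of its coefficients reproduces the given function on an open set. The form can also be made discontinuous at every point. The Lagrangians come from analytic metrics close to a flat one, and the same statements hold for calibrations. Weaker examples exist on $\mathbb T^d$ whenever $2\le n\le d-2$.

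## 1 Introduction

This paper is about the forms that certify that a holonomic measure minimizes an action. Ríos-Zertuche [13, §§5.3–5.4] showed that the momentum of a critical $n$-dimensional holonomic measure is a limit of momenta of closed $n$-forms $\omega^k$, and deduced a generalized Hamilton–Jacobi equation. He pointed out that a regularity result for the limit of the $\omega^k$ is missing from this version of the weak KAM theorem.

The limits we consider are those that satisfy the Hamilton–Jacobi inequality on the whole manifold, as in Fathi's theory [4]. We call them *weak KAM forms*. In Section 2 we define them and recall why bounded ones exist under a growth condition on the Lagrangian.

Our main result is that boundedness is all one can expect in general. In Section 4 we construct analytic metrics on $\mathbb T^6$ for which a foliation by parallel 2-planes has exactly one weak KAM form. One coefficient of this form can be any measurable function of one variable with values in $[-1,1]$, on a fixed open set. It can also be discontinuous everywhere. No singular minimizer is responsible, since every minimizer in the homology class is tangent to the foliation. The construction rests on a lemma about small divisors, proved in Section 3.

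Section 5 treats other dimensions.

- On $\mathbb T^4$, any small Riemann integrable function is a partial average of a unique weak KAM form. For linear foliations of $\mathbb T^4$, Riemann integrability cannot be dropped.
- On $\mathbb T^5$, all the weak KAM forms in a fixed cohomology class can be discontinuous everywhere. Among linear foliations by 2-planes, five is the least dimension in which this happens.
- For $2\le n\le d-2$, there are examples on $\mathbb T^d$ in which no weak KAM form is continuous or has any positive Sobolev regularity.

We prove nothing negative about codimension one.

We explain the mechanism with an example in Section 1.1, and we discuss earlier work in Section 1.2.

### 1.1 Introductory example: one oscillation fixes an average

Let $\mathbb T=\mathbb R/\mathbb Z$ and take coordinates $(x_1,s,x_2,y)$ on $\mathbb T^4$. Let $\alpha$ be irrational, let $\sigma=ds-\alpha\,dx_1$, and consider the foliation $\sigma=dy=0$. Take a trigonometric polynomial $b(y)$ with $|b|\le 1/8$ and a fraction $p/q$. Put
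$$t=2\pi(qs-px_1),\qquad u=\cos t+2b\sin^2t,\qquad a=(\alpha-p/q)(u-b).$$
The form
$$\omega=dx_1\wedge(dx_2+a\,dy)+u\,\sigma\wedge dy$$
is closed. Since $|u|\le1$, it calibrates the foliation in the metric
$$dx_1^2+(dx_2+a\,dy)^2+\sigma^2+dy^2.$$

Any other calibration is obtained by adding a function of $y$ to $u$. But for each $y$ the range of $u$ is already all of $[-1,1]$, so there is no room to add anything. Thus the metric determines the average of $u$, which is $b(y)$.

On the other hand, $b$ enters the metric only after multiplication by $\alpha-p/q$. If $\alpha$ is very well approximated by rationals, we can superpose infinitely many such oscillations and keep the metric analytic. This lets us prescribe a continuous function $b$. In dimension six we will prescribe in this way one directional derivative of a Lipschitz function. Closedness will then force the other derivative, which is merely bounded, to appear in the form.

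### 1.2 Related literature

For $n=1$, weak KAM forms are differentials of critical subsolutions, up to a smooth closed form. For Tonelli Lagrangians, Fathi and Siconolfi [5] proved that they can be taken continuous, and Bernard [3] that they can be taken Lipschitz. Duality and critical subsolutions for general $n$ are developed in [14].

For the mass functional, Federer [6] proved that every minimizing real cycle has a bounded measurable calibration. Bangert and Cui [2] studied the laminations obtained from continuous calibrations, and Backus [1] removed the continuity assumption in codimension one.

The closest negative results that we know are the following. Liu [11] found smooth minimizing hypersurfaces of dimension at least seven without continuous calibrations, by placing a singular minimizer in the same homology class. Zhang [15, 16] found minimizing cones of higher codimension without continuous calibrations, and compact examples without smooth ones. In these works the obstruction comes from a singular minimizing cone. We know of no earlier example in which a calibration is forced to be discontinuous everywhere, or to contain a prescribed measurable function.

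Several of our tools are classical. Rough solutions of analytic cohomological equations with Liouville frequencies appear in Furstenberg [7]. The pointwise rigidity in Lemma 3(c) is a standard fact about calibrations; see [9]. The envelopes in Proposition 9 are familiar from the Gottschalk–Hedlund theorem [8]. The small corrugations with quadratic cost in Lemma 11 follow an idea of Nash [12].

## 2 Preliminaries on weak KAM forms

### 2.1 Setting

**Phase space.** Let $M$ be a compact oriented Riemannian manifold of dimension $d$, without boundary. Let $T^nM$ be the direct sum of $n$ copies of $TM$. Its points are written $(x,v)=(x,v_1,\dots,v_n)$, and $|v|^2=\sum|v_i|^2$.

**Forms.** We regard $n$-forms as functions on $T^nM$. The *comass* $\|\omega_x\|$ is the maximum of $\omega_x(v)$ over $|v_i|\le1$, or equivalently over orthonormal frames. For measurable forms, closedness is meant in the sense of distributions. Such a form is *discontinuous everywhere* if none of its representatives has a point of continuity.

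**Measures.** As in [13], a probability measure $\mu$ on $T^nM$ is *holonomic* if $\int|v_1\wedge\dots\wedge v_n|\,d\mu<\infty$ and every smooth exact $n$-form has integral zero. Integration of closed forms defines its homology class $\rho(\mu)$. The *action* of a Lagrangian $L$ is $A_L(\mu)=\int L\,d\mu$.

We call $\mu$ *minimizing* if it minimizes $A_L$ among the holonomic measures in its homology class. A measure that is critical within its homology class in the sense of [13] is minimizing, because the segment towards any competitor is an admissible variation.

### 2.2 Definition and existence

A *weak KAM form* for $(L,\mu)$ is a closed $n$-form $\omega$ with bounded measurable coefficients such that, for some $c\in\mathbb R$:

**(Sub)** $\omega_x(v)\le L(x,v)+c$ for almost every $x$ and all $v$.

**(Cal)** $\langle\rho(\mu),[\omega]\rangle=A_L(\mu)+c$.

If $\omega$ is smooth, Condition (Cal) says that equality holds in (Sub) on $\operatorname{supp}\mu$. It follows that $\nabla_v\omega=\nabla_vL$ there.

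The next proposition is a standard duality argument; compare [6, 14]. We include it to identify weak KAM forms as limits of forms like the $\omega^k$ of [13].

**Proposition 1.** *Let $L$ be smooth, with $L/(1+|v|^n)\to+\infty$ as $|v|\to\infty$. Let $\mu$ be minimizing and compactly supported. Then there are uniformly bounded smooth closed forms $\omega^k$ that converge weak\* to a weak KAM form and satisfy $\nabla_v\omega^k\to\nabla_vL$ in $L^2(\mu)$.*

*Proof.* Every real homology class contains a compactly supported holonomic measure: take the measure of a smooth cycle, and normalize it by rescaling $v_1$. Hence the infimum of the action in a class is a finite convex function on $H_n(M;\mathbb R)$. Represent a subgradient at $\rho(\mu)$ by a smooth closed form $\omega_0$. Then $\mu$ minimizes the action of $\tilde L=L-\omega_0$ among all holonomic measures. Put $c=-A_{\tilde L}(\mu)$.

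Consider the Banach space of continuous functions $f$ such that $f/(1+|\tilde L|)$ vanishes at infinity, with the weighted supremum norm. It contains the smooth $n$-forms and the bounded continuous functions. On it,
$$\Phi(f)=\sup(f-\tilde L)$$
is finite, convex and bounded above near $0$, and hence continuous. Let $m$ be its infimum over exact forms. Integration against $\mu$ gives $m\ge c$.

The Hahn–Banach and Riesz theorems give a signed measure $\nu$ that integrates $1+|\tilde L|$, annihilates exact forms, and satisfies
$$\Phi(f)\ge m+\int f\,d\nu\quad\text{for all }f.$$
Testing with large multiples of nonpositive functions, and with constants, shows that $\nu$ is a probability measure. It is therefore holonomic. Testing with $\min(\tilde L,R)$ and letting $R\to\infty$ gives $-c\le A_{\tilde L}(\nu)\le-m$. Thus $m=c$.

So there are smooth forms $\omega^k$ cohomologous to $\omega_0$ with
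$$f_k=L+c+1/k-\omega^k\ge0,\qquad\int f_k\,d\mu=1/k.$$
Evaluation on orthonormal frames shows that they are uniformly bounded. A subsequence converges weak\* to a closed form that satisfies (Sub) and (Cal).

Within distance one of $\operatorname{supp}\mu$, the first two $v$-derivatives of the $f_k$ are uniformly bounded. Taylor's formula and $f_k\ge0$ give $|\nabla_vf_k|\le f_k/r+Cr$ on $\operatorname{supp}\mu$ for $0<r\le1$. Taking $r=k^{-1/2}$, we get $\nabla_vf_k\to0$ in $L^1(\mu)$, and hence in $L^2(\mu)$. ∎

**Remark 2.** Suppose that smooth closed forms satisfy $\omega^k\le L+c_k$, with $c_k$ bounded and $\int(L+c_k-\omega^k)\,d\mu\to0$. Then they are uniformly bounded, and each weak\* limit point is a weak KAM form. When the weak KAM form is unique, every such sequence converges to it. Its roughness then cannot be avoided by a better choice of approximations.

### 2.3 Linear foliations of tori

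To a smooth metric $g$ we associate the Lagrangian
$$L_g(x,v)=\exp\big((|v|_g^2-n)/2\big).$$
It is uniformly convex in $v$, has the growth required in Proposition 1, and is analytic if $g$ is. Since $e^{(r^2-1)/2}\ge r$, we have
$$L_g(x,v)\ge|v_1|\cdots|v_n|\ge|v_1\wedge\dots\wedge v_n|,\tag{1}$$
with equality throughout exactly for orthonormal frames.

From now on $M=\mathbb T^d$, the Lagrangian is $L_g$, and $X_1,\dots,X_n$ are constant vector fields that are $g$-orthonormal. We let $\mu$ be the image of Lebesgue measure under $x\mapsto(x,X_1,\dots,X_n)$, and refer to these data as a *linear foliation*. The measure $\mu$ is holonomic and has action $1$. A bounded closed form on the torus is cohomologous to its average, so
$$\langle\rho(\mu),[\omega]\rangle=\int_M\omega(X_1,\dots,X_n)\,dx.$$

**Lemma 3.**

*(a) A bounded closed form $\omega$ is a weak KAM form if, and only if, it calibrates the foliation, that is, $\|\omega\|\le1$ and $\omega(X_1,\dots,X_n)=1$ almost everywhere.*

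*(b) If such a form exists, then $\mu$ is minimizing.*

*(c) Let $\varphi$ be a 2-covector with $\|\varphi\|\le1$ and $\varphi(E,E')=1$, where $E,E'$ are orthonormal. Then $\varphi=E^\flat\wedge E'^\flat+\beta$ with $i_E\beta=i_{E'}\beta=0$. Any sum of this type has comass $\max(1,\|\beta\|)$.*

*(d) For $n=2$, the difference of two weak KAM forms is annihilated by $X_1$ and $X_2$, and is invariant under their flows.*

*Proof.* (a) Evaluate (Sub) on $(rX_1,X_2,\dots,X_n)$, integrate, and use (Cal). This gives
$$r(1+c)\le e^{(r^2-1)/2}+c,$$
with equality at $r=1$. Differentiating there gives $c=0$. Now (Sub) implies $\|\omega\|\le1$, and (Cal) gives $\omega(X_1,\dots,X_n)=1$ almost everywhere. The converse follows from (1).

(b) The mollifications $\omega_\varepsilon$ are cohomologous to $\omega$. By uniform continuity of $g$, they have comass at most $1+o(1)$. For every holonomic $\nu$, (1) therefore gives
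$$\langle\rho(\nu),[\omega]\rangle\le\int|v_1\wedge\dots\wedge v_n|\,d\nu\le A_{L_g}(\nu).\tag{2}$$
The left side is $1$ if $\rho(\nu)=\rho(\mu)$.

(c) The covector $i_E\varphi$ has norm at most one and equals one on $E'$, so it is $E'^\flat$. Similarly $i_{E'}\varphi=-E^\flat$. The last assertion holds because the comass of a 2-covector is the operator norm of its matrix.

(d) The first assertion follows from (c), and the second from Cartan's formula. ∎

**Remark 4.** Let $\omega_0$ be the constant form cohomologous to a weak KAM form. By (2), $\mu$ minimizes the action of $L_g-\omega_0$ among all holonomic measures. The exact weak KAM forms of this Lagrangian are the forms $\omega-\omega_0$, where $\omega$ is a weak KAM form of $L_g$ in the class $[\omega_0]$. So our examples also apply to the version of the question in [13] that has exact forms and no homological constraint. The Lagrangian $L_g-\omega_0$ need not be convex.

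## 3 Oscillations with a prescribed average

For the rest of the paper, let
$$\alpha=\sum_{k\ge1}3^{-m_k},\qquad m_1=1,\quad m_{k+1}=9^{m_k}.$$
The partial sums are distinct fractions $p/q$ with $q=3^{m_k}$ odd, $0<p<q$, and
$$0<\alpha-p/q\le2\cdot3^{-q^2}.\tag{3}$$
In particular $\alpha$ is irrational. On $\mathbb T^2$, with coordinates $z=(x,s)$, put
$$X=\partial_x+\alpha\,\partial_s,\qquad\sigma=ds-\alpha\,dx,\qquad z^+=(0,0),\qquad z^-=(0,\tfrac12).$$
Thus $df=(Xf)\,dx+(\partial_sf)\,\sigma$. A bounded measurable function with $Xf=0$ is constant, as its Fourier series shows.

**Lemma 5.** *Let $Y=\mathbb T^m$. Let $b\colon Y\to\mathbb R$ be continuous almost everywhere, with $\sup|b|<1/8$. Then there are a Lipschitz function $G$ and bounded functions $u$ and $S\ge0$ on $\mathbb T^2\times Y$ with the following properties.*

*(i) $XG$ is real-analytic, and can be taken arbitrarily small in $C^\infty$.*

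*(ii) $\partial_sG=u-b$ almost everywhere.*

*(iii) $|u|\le1-S/4$ and $|\nabla_YG|\le\sqrt S/8$.*

*(iv) For almost every $y$, we have $u(z^\pm,y)=\pm1$. The zero set of $S$ is $F\times Y$, where $F$ is a finite set containing $z^\pm$.*

*(v) The functions $u$, $S$ and $\nabla_YG$ are continuous in $z$ for each $y$. They are jointly continuous if $b$ is continuous.*

*Proof.* The lower semicontinuous envelopes of $1\pm8b$ are bounded below by a positive constant, and equal $1\pm8b$ wherever $b$ is continuous. Each envelope is the limit of a strictly increasing sequence of positive continuous functions. Insert a trigonometric polynomial between consecutive terms and take differences. This writes the envelopes as $\sum_jP_j^\pm$, where the $P^\pm_j$ are strictly positive trigonometric polynomials.

Put
$$A_j=(P_j^++P_j^-)/2,\qquad B_j=(P_j^+-P_j^-)/16.$$
Then $A_j>0$, $8|B_j|\le A_j$ and $\sum A_j\le1$. At the points of continuity of $b$, we have $\sum A_j=1$ and $\sum B_j=b$.

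We will choose partial sums $p_j/q_j$ of $\alpha$ with $q_1<q_2<\cdots$. With $t_j=2\pi(q_js-p_jx)$, let
$$G=\sum_j\frac{A_j\sin t_j-\frac12B_j\sin2t_j}{2\pi q_j},$$
$$u=\sum_j\big(A_j\cos t_j+2B_j\sin^2t_j\big),\qquad S=\sum_jA_j\sin^2t_j.$$

The derivative along $X$ of the $j$-th term of $G$ is
$$(\alpha-p_j/q_j)(A_j\cos t_j-B_j\cos2t_j).$$
Consider the complex strip on which all coordinates have imaginary part at most $j$ in absolute value. By (3), this entire function is bounded there by $C_j3^{-q_j^2}e^{8\pi jq_j}$, where $C_j$ depends only on $j$, $A_j$ and $B_j$. Given $\varepsilon>0$, choose $q_j$ so large that this bound is at most $2^{-j}\varepsilon$, and that
$$|\nabla A_j|+|\nabla B_j|\le2\pi q_jA_j/8\quad\text{on }Y.\tag{4}$$
The series of derivatives along $X$ then converges to an entire function, bounded by $\varepsilon$ on the first strip.

The $s$-derivative of the $j$-th term is $A_j\cos t_j-B_j\cos2t_j$, which is bounded by $2A_j$. By (4), its $Y$-gradient is bounded by $A_j|\sin t_j|/8$. Hence the gradients of the partial sums converge pointwise and boundedly. So $G$ is Lipschitz and can be differentiated term by term. This proves (i), by Cauchy's estimates, and (ii).

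The Cauchy–Schwarz inequality gives $|\nabla_YG|\le\sqrt S/8$. Since $|\cos t|\le1-\frac12\sin^2t$, we also have
$$|A_j\cos t_j+2B_j\sin^2t_j|\le A_j\big(1-\tfrac14\sin^2t_j\big).$$
This proves (iii).

As $q_j$ is odd, $\cos t_j=\pm1$ at $z^\pm$ for all $j$. The function $S$ vanishes exactly where all the $\sin t_j$ do. This is a finite subset of $\mathbb T^2$, because $(p_1,q_1)$ and $(p_2,q_2)$ are linearly independent. This proves (iv).

Finally, the series for $u$, $S$ and $\nabla_YG$ are dominated termwise by $\sum A_j(y)$. If $b$ is continuous, this last series converges uniformly by Dini's theorem. This proves (v). ∎

## 4 Prescribing the weak KAM form

Write $\mathbb T^6=\mathbb T^2\times\mathbb T^2\times\mathbb T^2$, with coordinates $z_i=(x_i,s_i)$. Let $X_i$ and $\sigma_i$ be the copies of $X$ and $\sigma$ on the $i$-th factor. We take $n=2$, and let $\mu$ be the measure of the foliation spanned by $X_1$ and $X_2$.

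**Theorem 6.** *Let $\psi$ be a Lipschitz function on $\mathbb T^2$. Assume that $X\psi$ is continuous with $|X\psi|<1/8$, and that $w=\partial_s\psi$ has essential supremum $1$ and essential infimum $-1$. Then there is a real-analytic metric $g$ on $\mathbb T^6$, arbitrarily $C^\infty$-close to a fixed flat metric, in which $X_1,X_2$ are orthonormal and the following hold.*

*(i) The measure $\mu$ is minimizing for $L_g$.*

*(ii) There is exactly one weak KAM form $\omega$. It is cohomologous to $dx_1\wedge dx_2$, and*
$$\omega(\partial_{s_1},\partial_{s_3})=w(z_3).$$

*(iii) Every minimizing measure in the class $\rho(\mu)$ is concentrated on orthonormal frames of the planes spanned by $X_1$ and $X_2$.*

Before the proof, we show how little the hypotheses ask of $w$.

**Corollary 7.** *(a) Let $w_0\colon(0,1)\to[-1,1]$ be measurable. The metric in Theorem 6 can be chosen so that*
$$\omega(\partial_{s_1},\partial_{s_3})=w_0\big(40(s_3-\alpha x_3)\big)$$
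*almost everywhere on the open set $\{\frac13<x_3<\frac23,\ 0<s_3-\alpha x_3<\frac1{40}\}$.*

*(b) The metric can instead be chosen so that, in every nonempty open subset of $\mathbb T^6$, the coefficient $\omega(\partial_{s_1},\partial_{s_3})$ takes each of the values $1$ and $-1$ on a set of positive measure. The unique weak KAM form is then discontinuous everywhere.*

*Proof.* On $\{0<x<1\}\subset\mathbb T^2$ use the coordinates $x$ and $r=s-\alpha x\in\mathbb T$. In them, $X$ and $\partial_s$ become $\partial_x$ and $\partial_r$.

(a) Consider the four consecutive intervals of length $1/40$ starting at $0$. Let $\Psi'$ equal $w_0(40r)$, $-w_0(40r-1)$, $1$ and $-1$ on them, respectively, and zero elsewhere. The primitive with $\Psi(0)=0$ is periodic and satisfies $|\Psi|\le1/40$.

Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, $|\chi'|\le4$, and $\chi=1$ on $[\frac13,\frac23]$. Apply the theorem to $\psi=\chi(x)\Psi(r)$.

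(b) Let $O_1,O_2,\dots$ be a basis of nonempty open sets of $\mathbb T^2$. We choose disjoint compact nowhere dense sets $C_i$ inductively.

Take a closed rectangle $I_i\times J_i\subset O_i\cap\{0<x<1\}$ that misses $C_1,\dots,C_{i-1}$. Take a smooth function $0\le\chi_i\le1$, supported in $I_i$ and equal to $1$ on a subinterval. Take disjoint compact nowhere dense sets $K_i^\pm\subset J_i$ of equal positive measure, with
$$|K_i^+|\,(1+\sup|\chi_i'|)\le2^{-i}/10.$$
Put $C_i=I_i\times(K_i^+\cup K_i^-)$. Let $\Psi_i$ be the primitive of $1_{K_i^+}-1_{K_i^-}$ that vanishes outside $J_i$.

Let $\psi=\sum\chi_i(x)\Psi_i(r)$. The series $X\psi=\sum\chi_i'\Psi_i$ converges uniformly, and its sum is bounded by $1/10$. The terms of
$$\partial_s\psi=\sum\chi_i\,(1_{K_i^+}-1_{K_i^-})$$
have disjoint supports. So $|\partial_s\psi|\le1$, and both values $\pm1$ are taken on subsets of positive measure of each $O_i$. The theorem applies. ∎

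*Proof of Theorem 6.* Put $b=X\psi$, and regard $\psi$, $b$ and $w$ as functions of $z_3$. Apply Lemma 5 twice, with $Y$ the third factor. From $b$ we get functions $G_1,u_1,S_1$ of $(z_1,z_3)$. From $-b$ we get functions $G_2,u_2,S_2$ of $(z_2,z_3)$. Put
$$a_i=X_iG_i,\qquad e=\partial_{s_3}(G_1+G_2),\qquad S=S_1+S_2.$$

**The metric.** Let $g=\sum_{k=1}^6\theta_k^2$, where
$$\theta_1=dx_1-a_2\,dx_3,\qquad\theta_2=dx_2+a_1\,dx_3,$$
$$\theta_3=\sigma_1+\sigma_2,\qquad\theta_4=dx_3,\qquad\theta_5=\sqrt2\,(\sigma_1-\sigma_2),\qquad\theta_6=\sigma_3.$$
By Lemma 5(i), this metric is analytic, and as close as we like to the flat metric obtained with $a_1=a_2=0$. The dual frame $E_1,\dots,E_6$ has $E_1=X_1$ and $E_2=X_2$.

**The form.** Let
$$\omega=dx_1\wedge dx_2+d(G_1+G_2)\wedge dx_3+(\sigma_1-\sigma_2)\wedge d\psi.$$
This form is bounded, closed, and cohomologous to $dx_1\wedge dx_2$. We have
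$$\partial_{s_1}G_1=u_1-b,\qquad\partial_{s_2}G_2=u_2+b,\qquad d\psi=b\,dx_3+w\,\sigma_3.$$
The terms containing $b$ cancel, and we get $\omega=\theta_1\wedge\theta_2+\beta$ with
$$\beta=(u_1\sigma_1+u_2\sigma_2+e\,\sigma_3)\wedge dx_3+w\,(\sigma_1-\sigma_2)\wedge\sigma_3.$$
In particular $\omega(\partial_{s_1},\partial_{s_3})=w$. With $U=(u_1+u_2)/2$ and $D=(u_1-u_2)/2$,
$$\beta=U\,\theta_3\wedge\theta_4+\frac D{\sqrt2}\,\theta_5\wedge\theta_4+e\,\theta_6\wedge\theta_4+\frac w{\sqrt2}\,\theta_5\wedge\theta_6.\tag{5}$$

**The comass.** In a suitable orthonormal basis of the span of $\theta_3,\dots,\theta_6$, we have
$$\beta=\lambda_1\,\eta_1\wedge\eta_2+\lambda_2\,\eta_3\wedge\eta_4,\qquad\|\beta\|=\lambda_1\ge\lambda_2\ge0.$$
Computing the Euclidean norm and $\beta\wedge\beta$ from (5) gives
$$\lambda_1^2+\lambda_2^2=U^2+\tfrac12D^2+e^2+\tfrac12w^2,\qquad\lambda_1^2\lambda_2^2=\tfrac12U^2w^2.$$
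By Lemma 5(iii),
$$U^2+D^2=\tfrac12(u_1^2+u_2^2)\le1-\frac S8,\qquad e^2\le\frac{(\sqrt{S_1}+\sqrt{S_2})^2}{64}\le\frac S{32}.$$
Since $|w|\le1$, it follows that
$$\begin{aligned}(1-\lambda_1^2)(1-\lambda_2^2)&=(1-U^2)(1-\tfrac12w^2)-\tfrac12D^2-e^2\\&\ge\tfrac12(1-U^2-D^2)-e^2\ \ge\ S/32.\end{aligned}$$
Moreover $\lambda_2^2\le\lambda_1\lambda_2<1$. Therefore
$$\|\beta\|\le\lambda:=\sqrt{1-S/32}\le1.\tag{6}$$
By Lemma 3, $\omega$ is a weak KAM form and $\mu$ is minimizing.

**Uniqueness.** Let $\omega+\gamma$ be another weak KAM form. By Lemma 3(d), $\gamma$ is a combination of the constant forms $\theta_k\wedge\theta_l$ with $k,l\ge3$, and its coefficients depend only on $z_3$.

For almost every $z_3$, the inequality $\|\beta+\gamma\|\le1$ holds for almost every $(z_1,z_2)$. Since $\beta$ is continuous in $(z_1,z_2)$, it then holds for all $(z_1,z_2)$. We use it at three points.

At $(z^+,z^+)$ and $(z^-,z^-)$ we have $D=e=0$, and $U=1$ and $U=-1$ respectively. Hence $|\gamma(E_3,E_4)\pm1|\le1$, so $\gamma(E_3,E_4)=0$.

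At $(z^+,z^+)$, both $\beta$ and $\beta+\gamma$ now take the value $1$ on $(E_3,E_4)$. Lemma 3(c) gives $i_{E_3}\gamma=i_{E_4}\gamma=0$. Thus
$$\gamma=f(z_3)\,(\sigma_1-\sigma_2)\wedge\sigma_3$$
for some bounded function $f$. The equation $d\gamma=0$ says that $X_3f=0$, so $f$ is constant.

At $(z^+,z^-)$ we have $U=e=0$ and $D=1$, so
$$\beta+\gamma=\tfrac1{\sqrt2}\,\theta_5\wedge\big(\theta_4+(w+f)\,\theta_6\big).$$
Hence $|w+f|\le1$ almost everywhere. The hypothesis on $w$ forces $f=0$. This proves (ii).

**The other minimizers.** Let $\nu$ be minimizing, with $\rho(\nu)=\rho(\mu)$. Equality holds in (2), so $\nu$ is concentrated on orthonormal frames. For such a frame $v$, put
$$N(v)=\frac12\sum_{i=1}^2\sum_{k=3}^6\theta_k(v_i)^2.$$
Then $\theta_1\wedge\theta_2(v)\le1-N(v)$.

The forms $\theta_3,\dots,\theta_6$ are constant, and the function $\lambda$ is continuous. So (6) gives $\beta_\varepsilon(v)\le\lambda N(v)+o(1)$ for the mollifications of $\beta$. Therefore
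$$\omega_\varepsilon(v)\le1-(1-\lambda)N(v)+o(1),$$
uniformly on orthonormal frames. Since $\int\omega_\varepsilon\,d\nu=1$, we conclude that $(1-\lambda)N=0$ holds $\nu$-almost everywhere, and that $\omega_\varepsilon\to1$ in $L^1(\nu)$.

It remains to show that $\nu(Z)=0$, where $Z$ is the set of frames based in $\{S=0\}$. By Lemma 5(iv), $\{S=0\}=F'\times\mathbb T^2$ for a finite set $F'\subset\mathbb T^4$.

Let $\ell$ be a constant 1-form on $\mathbb T^4$. Choose smooth functions $f_r$ supported within distance $r$ of $F'$, with $df_r=\ell$ on $F'$, $|df_r|\le C$ and $|f_r|\le Cr$. For any smooth 1-form $\zeta$ on $\mathbb T^6$, dominated convergence gives
$$0=\lim_{r\to0}\int d(f_r\zeta)\,d\nu=\int_Z\ell\wedge\zeta\,d\nu.$$
Every term of $\omega_\varepsilon$ is of the type $\ell\wedge\zeta$, except $e_\varepsilon\,\sigma_3\wedge dx_3$. The function $e$ is continuous and vanishes where $S$ does. Hence
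$$\nu(Z)=\lim_{\varepsilon\to0}\int_Z\omega_\varepsilon\,d\nu=0.$$
So $N=0$ holds $\nu$-almost everywhere, which is (iii). ∎

## 5 Other dimensions

### 5.1 Dimension four

Take coordinates $(x_1,s,x_2,y)$ on $\mathbb T^4$. Let $X_1=X$ in the first two coordinates, and $X_2=\partial_{x_2}$.

**Theorem 8.** *Let $b\colon\mathbb T\to\mathbb R$ be Riemann integrable, with $\sup|b|<1/8$. There is a real-analytic metric on $\mathbb T^4$, with $X_1,X_2$ orthonormal, for which $\mu$ is minimizing and has exactly one weak KAM form $\omega$. For almost every $y$,*
$$\int_{\mathbb T^3}\omega(\partial_s,\partial_y)\,dx_1\,ds\,dx_2=b(y).$$

*Proof.* Apply Lemma 5 to $b$. Declare the coframe
$$\theta_1=dx_1,\qquad\theta_2=dx_2+(XG)\,dy,\qquad\sigma,\qquad dy$$
to be orthonormal. The closed form
$$\omega=dx_1\wedge dx_2+dG\wedge dy+b\,\sigma\wedge dy=\theta_1\wedge\theta_2+u\,\sigma\wedge dy$$
is a weak KAM form by Lemma 3. It has the stated average because $u=b+\partial_sG$.

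By Lemma 3(d), any other weak KAM form is $\omega+f(y)\,\sigma\wedge dy$, with $|u+f|\le1$ almost everywhere. For almost every $y$, the function $u(\cdot,y)$ is continuous and takes the values $\pm1$. So $f=0$. ∎

For linear foliations of $\mathbb T^4$, one cannot go as far as Corollary 7.

**Proposition 9.** *Consider a linear foliation of $\mathbb T^4$ by 2-planes, with a smooth metric. Every weak KAM form is cohomologous to one that is continuous at the points of a residual set. If the weak KAM form is unique, it has a representative that is continuous almost everywhere.*

*Proof.* Let $\theta_i=g(X_i,\cdot)$, and let $\Omega$ be a nonzero constant 2-form annihilated by $X_1$ and $X_2$. By Lemma 3, a weak KAM form is $\theta_1\wedge\theta_2+f\Omega$ with $|f|\le m:=1/\|\Omega\|$.

Closedness implies that $X_1f$ and $X_2f$ are smooth. Let $T_t$ be translation by $t_1X_1+t_2X_2$. Then $f\circ T_t-f$ agrees almost everywhere with a continuous function $I_t$. Put
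$$F_+=\inf_{t\in\mathbb Q^2}(m\circ T_t-I_t),\qquad F_-=\sup_{t\in\mathbb Q^2}(-m\circ T_t-I_t).$$
These functions are upper and lower semicontinuous, respectively. Almost everywhere,
$$-m\le F_-\le f\le F_+\le m,\qquad F_\pm-f=\pm\inf_{t\in\mathbb Q^2}(m\mp f)\circ T_t.$$
By semicontinuity, $F_-\le F_+$ everywhere.

The differences $F_\pm-f$ are invariant under $T_t$ for rational $t$, and hence for all $t$, by continuity of translation in $L^1$. So both forms $\theta_1\wedge\theta_2+F_\pm\Omega$ are weak KAM forms.

Some convex combination of $F_+$ and $F_-$ has the same integral as $f$. It gives a weak KAM form in the original cohomology class. This form is continuous on a residual set, as bounded semicontinuous functions are.

If the weak KAM form is unique, then $F_-=F_+$ almost everywhere. Both functions are continuous wherever they agree. ∎

### 5.2 Dimension five

Take coordinates $(x_1,s,x_2,y_1,y_2)$ on $\mathbb T^5$, with $X_1,X_2$ as in Section 5.1. In contrast with Theorem 6, the next result concerns only one cohomology class.

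**Theorem 10.** *There are a real-analytic metric on $\mathbb T^5$, with $X_1,X_2$ orthonormal, and a class in $H^2(\mathbb T^5;\mathbb R)$ that contains weak KAM forms, all of which are discontinuous everywhere.*

Among linear foliations by 2-planes, this is the least possible dimension. Proposition 9 excludes $\mathbb T^4$. In lower dimensions, Lemma 3(c) shows that weak KAM forms are smooth.

For the proof, we use Lemma 5 to pass to a Hamilton–Jacobi inequality whose potential is only continuous. Let $h(p)=1-\sqrt{1-p^2}$. For $V\in C^0(\mathbb T^2)$ and $\kappa\in H^1(\mathbb T^2;\mathbb R)$, let $\mathcal E(V,\kappa)$ be the set of closed forms $\xi=\xi_1dy_1+\xi_2dy_2$ in the class $\kappa$ such that, almost everywhere,
$$|\xi_2|\le1,\qquad-1\le\xi_1-V\le-h(\xi_2).$$

**Lemma 11.** *There is a pair $(V,\kappa)$, with $|V|<1/16$, that has the following two properties. Some element of $\mathcal E(V,\kappa)$ satisfies $|\xi_2|\le\frac12$ and $\xi_1-V\ge-\frac12$. For every element, the essential oscillation of $\xi_2$ on every nonempty open set exceeds $\frac12$.*

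*Proof.* We use three facts about lifts of circle diffeomorphisms [10, Chapters 11 and 12].

- The rotation number is continuous under uniform convergence.
- It is strictly monotone with respect to strict pointwise order, provided one of the two rotation numbers is irrational.
- By Denjoy's theorem, a smooth circle diffeomorphism with irrational rotation number has all forward orbits dense.

Call a smooth closed form $\xi$ *good* if $|\xi_2|<\frac12$ and the return map to $\{y_1=0\}$ of
$$W_\xi=\partial_{y_1}+h'(\xi_2)\,\partial_{y_2}$$
has irrational rotation number. Put $V_\xi=\xi_1+h(\xi_2)$.

If $\xi$ is good, then $\mathcal E(V_\xi,[\xi])=\{\xi\}$. Indeed, any element is $\xi+d\phi$ with $\phi$ Lipschitz, and convexity of $h$ gives $W_\xi\phi\le0$ almost everywhere. So $\phi$ is nonincreasing along all orbits. The forward orbit of a minimum point is dense, so $\phi$ is constant.

Let $O$ be a nonempty open set. We claim that a good form can be replaced by a good form with $\operatorname{osc}_O\xi_2>\frac12$, changing $(V_\xi,[\xi])$ as little as we like.

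Center the coordinates at a point of $O$, and put $k=h'(\xi_2(0))$. Fix $\chi,\chi_0\in C_c^\infty(\mathbb R)$ with $|\chi'|,|\chi_0|\le1$ and $\chi'(0)=\chi_0(0)=1$. Add to $\xi$ the differential of
$$\phi=\eta\,r\,\chi\Big(\frac{y_2-ky_1}r\Big)\,\chi_0\Big(\frac{y_1}{\sqrt r}\Big).$$
This changes $\xi_2(0)$ by $\eta$, and changes $\xi_2$ by at most $|\eta|$ elsewhere. As $r\to0$, the change in $V_\xi$ is
$$(\partial_{y_1}+k\,\partial_{y_2})\phi+\big(h'(\xi_2)-k\big)\partial_{y_2}\phi+O(\eta^2)=o(1)+O(\eta^2).$$

With $J$ such steps, each with $|\eta|\le1/J$, we move $\xi_2(0)$ monotonically to $\frac25$. We move the value at a second point of $O$ to $-\frac25$ in the same way. Call the result $\xi'$. If the successive $r$ are small enough, then
$$\sup|V_{\xi'}-V_\xi|\le C/J,\qquad\sup|\xi_2'|\le\max(\sup|\xi_2|,\tfrac25)+2/J.$$
Fix a large $J$. We can arrange that $\xi'=\xi$ outside two balls of arbitrarily small radius $\delta$.

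To restore an irrational rotation number, fix a small $\tau_0>0$. The rotation numbers for $\xi\pm\tau_0dy_2$ are different. By Gronwall's inequality, the lifted return maps for $\xi'\pm\tau_0dy_2$ differ from those for $\xi\pm\tau_0dy_2$ by $O(\delta)$. For small $\delta$, their rotation numbers are therefore different too. Hence $\xi'+\tau\,dy_2$ is good for some $|\tau|\le\tau_0$. This proves the claim.

Let $\mathcal U_O$ be the set of pairs $(V,\kappa)$ such that $\operatorname{osc}_O\xi_2>\frac12$ for all $\xi\in\mathcal E(V,\kappa)$. This set is open. Indeed, the constraints on $(\xi_1-V,\xi_2)$ define a compact convex set. So they, and the condition $\operatorname{osc}_O\xi_2\le\frac12$, pass to weak\* limits as $(V,\kappa)$ varies.

Start with a constant good form with $V_\xi=0$. Let $O_1,O_2,\dots$ be a basis of nonempty open sets. The claim yields nested closed balls contained in $\mathcal U_{O_i}\cap\{\sup|V|<1/16\}$, with radii tending to zero, centered at the pairs of good forms $\xi^{(i)}$. Let $(V,\kappa)$ be their common point. It has the second property. A weak\* limit point of the $\xi^{(i)}$ gives the first, since $h(\frac12)<\frac12$. ∎

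*Proof of Theorem 10.* Take $V$ and $\kappa$ from Lemma 11, and let $\xi$ be the element given by its first property. Apply Lemma 5 to $b=2V$. Declare the coframe
$$\theta_1=dx_1,\qquad\theta_2=dx_2+\tfrac12(XG)\,dy_1,\qquad\sigma,\qquad dy_1,\qquad dy_2$$
to be orthonormal. Consider the closed form
$$\omega=dx_1\wedge dx_2+\tfrac12dG\wedge dy_1+\sigma\wedge(\xi+\tfrac12dy_1)=\theta_1\wedge\theta_2+\beta,$$
where
$$\beta=\Big(\frac u2+\frac12+\xi_1-V\Big)\sigma\wedge dy_1+\xi_2\,\sigma\wedge dy_2+\tfrac12(\partial_{y_2}G)\,dy_2\wedge dy_1.$$

Put $R=\sqrt{1-\xi_2^2}\ge\frac12$. Then $0\le\frac12+\xi_1-V\le R-\frac12$. In three dimensions the comass is the Euclidean norm, so Lemma 5(iii) gives
$$\|\beta\|^2\le(R-S/8)^2+\xi_2^2+S/256\le1-RS/8+S/256\le1.$$
Thus $\omega$ is a weak KAM form.

By Lemma 3(d), any weak KAM form in the class $[\omega]$ is
$$\omega+\sigma\wedge\zeta+f\,dy_1\wedge dy_2,$$
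where $f$ is a function of $y$ and $\zeta$ is an exact 1-form in $y$. Put $\xi'=\xi+\zeta$. As before, for almost every $y$ we may evaluate the comass bound at $z^+$ and $z^-$. This gives
$$(1+\xi_1'-V)^2+(\xi_2')^2\le1,\qquad|\xi_1'-V|\le1.$$
So $\xi'\in\mathcal E(V,\kappa)$. The coefficient of $ds\wedge dy_2$ is $\xi_2'$, which is discontinuous everywhere by Lemma 11. ∎

### 5.3 Products

Let $M_0$ be the torus of Theorem 6 or Theorem 8, with its unique weak KAM form $\omega$. Give $M=M_0\times\mathbb T^{n-2}\times\mathbb T^m$ the product metric, standard on the last two factors. Let $\tau_1,\dots,\tau_{n-2}$ be the coordinates on the second factor, and consider the linear foliation spanned by $X_1,X_2,\partial_{\tau_1},\dots,\partial_{\tau_{n-2}}$.

For an $n$-form $\Omega$ on $M$, define a 2-form on $M_0$ by
$$\overline\Omega(v_1,v_2)=\int_{\mathbb T^{n-2}\times\mathbb T^m}\Omega(v_1,v_2,\partial_{\tau_1},\dots,\partial_{\tau_{n-2}}).$$

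**Lemma 12.** *The measure of this foliation is minimizing, and every weak KAM form $\Omega$ satisfies $\overline\Omega=\omega$.*

*Proof.* Every $n$-plane has an orthonormal basis whose first two vectors are annihilated by all the $d\tau_i$. Evaluating on such a basis shows that $\omega\wedge d\tau_1\wedge\dots\wedge d\tau_{n-2}$ has comass at most one. So the measure is minimizing, by Lemma 3.

Let $\Omega$ be a weak KAM form. Its average over the translations of the last two factors is closed and invariant. By Cartan's formula, the contractions of this average with the $\partial_{\tau_i}$ are closed, and so is $\overline\Omega$. Also $\|\overline\Omega\|\le1$ and $\overline\Omega(X_1,X_2)=1$. Uniqueness gives $\overline\Omega=\omega$. ∎

**Corollary 13.** *(a) If $2\le n\le d-4$, both conclusions of Corollary 7 can be realized on $\mathbb T^d$, with an analytic metric, by the averages $\overline\Omega$ of all the weak KAM forms of a minimizing linear foliation.*

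*(b) Let $2\le n\le d-2$. Let $\mathcal K$ be a countable union of compact subsets of the space of $L^1$ forms of degree $n$ on $\mathbb T^d$. Then there are an analytic metric on $\mathbb T^d$ and a minimizing linear foliation none of whose weak KAM forms is continuous or belongs to $\mathcal K$.*

For example, $\mathcal K$ can contain all the forms of class $BV$, and all those of class $W^{s,1}$ for some $s>0$.

*Proof.* Part (a) follows from Lemma 12.

For (b), use the products built from Theorem 8. Averaging the coefficient of $ds\wedge dy\wedge d\tau_1\wedge\dots\wedge d\tau_{n-2}$ over all variables except $y$ is a continuous map into $L^1(\mathbb T)$. It sends every weak KAM form to $b$. It sends $\mathcal K$ to a countable union of compact sets $K_j$.

Let $b_0=\frac1{16}1_{[0,1/2)}$. The set of $f\in C^0(\mathbb T)$ with $b_0+f\in K_j$ is closed. It has empty interior, because for $\delta>0$ the sequence $f+\delta\sin(2\pi ky)$ has no subsequence that converges in $L^1$.

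By Baire's theorem, there is a continuous $f$ with $|f|<1/16$ such that $b=b_0+f$ lies in none of the $K_j$. This function is Riemann integrable, has a jump, and satisfies $\sup|b|<1/8$. The corresponding metric has the required properties. ∎
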